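# Assemblies and Synfire Chains in Random Graphs Conditioned on Triangle Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical synapses close triangles a few times more often than chance. We determine what a typical network with this bias looks like. Take the directed random graph $G_{n,p}$ with $p\le n^{-c}$, and condition it on near-average degrees, a constant reciprocity bias, and a constant triangle completion bias $\gamma>1$ *at every cell*. Let $\mu=n^2p^3$. If $\mu\ge(\ln n)^{40}$, then with high probability almost all cells fall into disjoint groups of about $\sqrt{8(\gamma-1)\mu}$ cells, in which almost every pair is joined by a synapse. When $K$ matches this size, almost all groups are approximate attractors of $K$-winners-take-all dynamics, with no plasticity. If directed 3-cycles are also held at their chance level, almost all cells line up instead in closed synfire chains. For all $\mu\ge(\ln n)^{3/2}$ we find the logarithmic asymptotics of the probabilities of both conditioning events. We also show that dense local structure appears discontinuously at an explicit threshold $\mu=\Theta(\ln^2 n)$.

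**Keywords and phrases.** Brain computation, assemblies, synfire chains, triangle completion, large deviations

## 1 Introduction

How much of the large-scale organization of a neural circuit follows from the statistics of three cells at a time? Recordings from small groups of neurons show that a synapse is more likely when the opposite synapse exists, and also when its endpoints have a common presynaptic cell [9, 19]. Both effects are constant factors. The structures proposed as carriers of memory look far more demanding. Hebb's assemblies [11] and Abeles's synfire chains [1] involve large sets of densely connected cells, in a network whose overall density is close to zero.

Legenstein, Maass, Papadimitriou and Vempala [15] observed that creating an assembly resembles the Densest $K$-Subgraph problem, and suggested that triangle completion helps to solve it. They noted the difficulty of defining a recurrent random graph with this bias. Their model therefore applies it only when the common presynaptic cell is sensory, and they estimate a constant-factor gain in density. Later analyses of assembly formation use unbiased graphs [8, 16], or graphs with a geometry built in [18].

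In this paper we impose the bias on the recurrent graph itself and assume no other structure. We condition $G_{n,p}$ on its degrees, its reciprocity, and a triangle completion bias $\gamma$ at every cell. Throughout, $p$ is polynomially small and $\mu=n^2p^3\ge(\ln n)^{3/2}$. We prove that the following hold with high probability.

- **There is a sharp transition** at $\sqrt\mu=\theta_c(\gamma)\ln(1/p)$, with $\theta_c$ explicit. Below it the extra triangles are scattered. Above it, almost every cell projects to a set of $\Theta(\sqrt\mu)$ cells in which almost all pairs are connected (Theorem 4).
- **The network splits into assemblies** when $\mu\ge(\ln n)^{40}$. Almost all cells lie in disjoint, almost fully connected groups of size about $\sqrt{8(\gamma-1)\mu}$ (Theorem 6). A constant bias thus yields synaptic density $1/2$ inside the groups, although $p\to0$.
- **The network lines up in synfire chains** if directed 3-cycles are also kept at chance level. Everywhere above the transition, the cells can be arranged in rings so that almost every cell projects to almost all of the next $\Theta(\sqrt\mu)$ cells (Theorem 7).

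These structures work without plasticity, provided the number $K$ of firing cells matches their scale. Almost every group is recalled, up to $o(K)$ errors, from slightly more than three quarters of its cells, and then keeps firing. Along the chains, activity travels for any fixed number of steps (Theorem 9).

The reason is one of economy. A scattered extra triangle costs a constant in log-probability, while an extra synapse in a prescribed place costs $\ln(1/p)$. But about $\sqrt\mu$ well-placed synapses per cell produce about $\mu$ triangles per cell.

### Triangles in Random Graphs and the Emergence of Geometry

It is known that conditioning on the *total* number of triangles produces localized structure. Harel, Mousset and Samotij [10] show that a constant-factor excess in an undirected $G_{n,p}$ comes from one near-clique or one set of hubs, except in a very sparse Poisson range. See also [4] for regular graphs and [6] for bounded average degree. Such a clique or set of hubs contains a vanishing fraction of the vertices, and our $n$ local constraints rule it out. We borrow from [10] the plan of pruning to a core and showing that there are few cores.

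The closest work we know is by van der Hoorn, Lippner and Mossel [12]. They prove that a typical $d$-regular graph with a constant fraction of the *maximum possible* number of triangles contains many disjoint near-cliques. Their estimates are sharp for $d=n^{o(1)}$. In our setting the clustering coefficient tends to zero, the degrees are polynomial, and the structure occupies a vanishing fraction of each cell's synapses. Related shattering transitions have been studied by physics methods [2].

Krioukov [14] argued, by an approximate entropy maximization, that strong homogeneous clustering gives rise to a one-dimensional geometry. Whether local triangle constraints can induce geometry was also the motivating question of [12]. Theorem 7 gives a rigorous example, in a directed ensemble different from Krioukov's.

## 2 Our Model

- There are $n$ *cells*. In $G_{n,p}$ each directed edge (*synapse*) $ij$, $i\ne j$, is present independently with probability $p$.
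- A *triangle* is an edge set $\{ij,ik,jk\}$, with *source* $i$, *middle* $j$ and *sink* $k$. A *3-cycle* is an edge set $\{ij,jk,ki\}$, and is not counted as a triangle. In $G_{n,p}$ a cell plays each of the three roles about $\mu=n^2p^3$ times, and lies in about $\mu$ 3-cycles.
- Fix $\gamma>1$ and $\rho\ge1$, and let $\eta=1/\ln\ln n$. The event $\mathcal B$ says that:
  1. every in-degree and out-degree is $(1\pm\eta)np$;
  2. there are $(\rho\pm\eta)n^2p^2/2$ reciprocal pairs $\{ij,ji\}$;
  3. every cell is the source of $(\gamma\pm\eta)\mu$ triangles, and likewise for middle and sink.

  We write $G^{\triangle}_{n,p}$ for $G_{n,p}$ conditioned on $\mathcal B$.

  *Justification:* On $\mathcal B$, two random targets $j,k$ of any given cell have a synapse $jk$ with probability $(\gamma+o(1))p$. Among all distributions supported on $\mathcal B$, the conditioned one is closest to $G_{n,p}$ in relative entropy. Graphs in $\mathcal B$ with equally many edges are equally likely.
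- The event $\mathcal F\subseteq\mathcal B$ says in addition that every cell lies in $(1\pm\eta)\mu$ 3-cycles, so that the triangle bias is purely feed-forward. We write $G^{\to}_{n,p}$ for $G_{n,p}$ conditioned on $\mathcal F$.
- In the *$K$-cap dynamics*, $A_{t+1}$ consists of the $K$ cells with the most synapses from $A_t$, with ties broken arbitrarily. Synaptic weights never change.

We always assume $p\le n^{-c}$ for a fixed $c>0$, and $\mu\ge(\ln n)^{3/2}$. Implicit constants may depend on $c,\gamma,\rho$. "With high probability" (whp) means with probability $1-o(1)$. Put
$$L=\ln(1/p)=\Theta(\ln n),\qquad \theta=\sqrt\mu/L,\qquad \delta=\gamma-1-\eta,\qquad \varphi(z)=(1+z)\ln(1+z)-z .$$
Suppose that $x\mu$ of a cell's extra triangles come from dense structure and the rest are scattered. The cost per cell will turn out to be
$$\Phi(x)=\mu\,\varphi(\delta-x)+L\sqrt{2\mu x},\qquad 0\le x\le\delta .$$
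Let $x^*$ be a minimizer, and let $I=\Phi(x^*)=\Theta(\min\{\mu,L\sqrt\mu\})$. Define
$$\theta_c=\min_{0<x\le\gamma-1}\ \frac{\sqrt{2x}}{\varphi(\gamma-1)-\varphi(\gamma-1-x)} .$$

For the values $n=10^7$, $p=10^{-3}$, $\gamma=4$ that appear in [15], we get $\theta\approx46$, $\theta_c\approx0.92$, and a group size of about 1550. These numbers are only illustrative, since our theorems are asymptotic.

## 3 The Skeleton

We first isolate the part of the graph in which triangles concentrate. Set
$$\bar\theta=\max\{\theta,L^{2/5}\},\qquad \omega=\min\{L^2,\bar\theta^{1/8}\},\qquad \tau_i=\bar\theta/\omega^{4+i}\quad(0\le i\le3),\qquad \tau=\tau_3 .$$
Then $\tau\ge\omega\to\infty$. Using $np^2=\sqrt{\mu p}$, we also have
$$\sqrt\mu/L^{15}\le\tau\le\tau_0\le\sqrt\mu/\omega,\qquad np^2/\tau=n^{-\Omega(1)},\qquad \mu L/\tau_0\gg I. \tag{1}$$

The *skeleton* $H$ of $G$ is the largest set of unreciprocated edges of $G$ such that each of them lies in at least $\tau$ triangles of $H$. It is a directed version of Cohen's truss [7], and is found by repeatedly deleting edges that lie in too few triangles. It is *oriented*, meaning that it has no reciprocal pairs.

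A family of sets has *overlap* $D$ if each member intersects at most $D$ members, itself included. An event is *negligible* if its intersection with $\mathcal B$ has probability $O(e^{-2nI})$ in $G_{n,p}$. We call $\theta\le L^{2/5}$ the *sparse range*.

▶ **Theorem 1.** *On $\mathcal B$, outside a negligible event, $|H|\le 3nI/L=O(n\sqrt\mu)$. Moreover, apart from $O(n\mu/\omega)$ exceptions, the triangles of $G$ not contained in $H$ form a family $\mathcal T$ that uses no edge of $H$ and has overlap $D$. Here $D=1$ in the sparse range and $D=3\tau_0$ otherwise.*

We need two lemmas. The first is a weighted variant of known tail bounds for families with bounded overlap [13, 20].

▶ **Lemma 2.** *Let $X$ be a random subset of a finite set, with elements chosen independently. Let $(S_i)$ be a finite indexed family of nonempty sets, with weights $w_i\ge0$, and put $P_i=\Pr(S_i\subseteq X)$. Let $Z$ be the maximum of $\sum\ln(1+w_i)$ over subfamilies of overlap $D\ge1$ whose members lie in $X$. For $0<q\le1$, with $0^0=1$,*
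$$\mathbb E\exp\big(q(1-q)^{D-1}Z\big)\le\exp\Big(q\sum_i w_iP_i\Big).$$
*In particular, if $M\ge n^{\Omega(1)}\sum_iP_i$, then $X$ contains $M$ members with overlap $D$ with probability at most $\exp(-\Omega(ML/D))$.*

**Proof.** Mark each index independently with probability $q$. Let $Y$ be the sum of $\prod w_i$ over all families of pairwise disjoint marked sets lying in $X$. Then $\mathbb EY\le\prod_i(1+qw_iP_i)$.

Given $X$, take a subfamily attaining $Z$, and keep those marked members that intersect no other marked member of it. The kept sets are disjoint, so $Y$ is at least the product of $1+w_i$ over them. Each member is kept with probability at least $q(1-q)^{D-1}$. Jensen's inequality gives the first claim.

For the second, take $q=1/D$ and $w_i=M/\sum_jP_j$, and apply Markov's inequality. ◀

For $s>0$, let $F(s)$ be the set of edges lying in at least $s$ triangles of $G$. On $\mathcal B$ every cell lies in $O(\mu)$ triangles, so $F(s)$ has maximum degree $O(\mu/s)$. Note that $H\subseteq F(\tau)$.

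▶ **Lemma 3.** *For each $m$ there are at most $\exp(14m\ln n\ln\tau/\tau)$ edge sets, called containers, each of size at most $mL^{32}$, such that every $m$-edge skeleton of a graph in $\mathcal B$ lies in one of them. Hence there are at most $e^{o(mL)}$ such skeletons. If $\tau\ge L^5$, there are at most $e^{o(m)}$ containers and $e^{O(m\ln L)}$ skeletons.*

**Proof.** Sample each cell with probability $r=3\ln\tau/\tau$. Every edge of $H$ forms a triangle of $H$ with at least $\tau/3$ different cells, so the probability that none of these is sampled is at most $1/\tau$. Let $H_0$ consist of the edges for which this happens, together with all edges of $H$ at sampled cells. For some sample,
$$|H_0|\le(2r+1/\tau)m\le7m\ln\tau/\tau .$$

The container consists of $H_0$ and all ordered pairs with a common neighbor in $H_0$. It contains $H$ and is determined by $H_0$. By (1), its size is $O(|H_0|\mu/\tau)\le mL^{32}$. There are at most $n^{14m\ln\tau/\tau}$ choices of $H_0$, and a container has at most $(eL^{32})^m$ subsets of size $m$. ◀

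**Proof (of Theorem 1).** A given $m$-edge graph is present with probability $e^{-mL}$. By Lemma 3, the event $|H|>3nI/L$ is therefore negligible.

The *load* of an edge is the number of triangles of $G$ containing it. Let $c_1\ge c_2\ge c_3$ be the loads of the edges of a triangle. Every triangle is of at least one of the following types:

- (a) $c_1\ge\tau_0$ and $c_2<\tau_1$;
- (b) $c_2\ge\tau_1$ and $c_3<\tau_2$;
- (c) $c_3\ge\tau_2$;
- (d) $c_1<\tau_0$.

*Types (a) and (b).* Put $i=0$ and $i=1$ respectively. Such a triangle has exactly $i+1$ edges in $F(\tau_i)$, and its other edges have load below $\tau_{i+1}$. There are $\exp(O(n\mu L/\tau_i))$ possible values $F$ of $F(\tau_i)$.

Fix one. For each potential triangle with exactly $i+1$ edges in $F$, consider the set of its other edges. The expected number of these sets present in $G_{n,p}$ is $O(|F|np^2)$ if $i=0$, and $O(n(\mu/\tau_1)^2p)$ if $i=1$. By (1), both are $n\mu\cdot n^{-\Omega(1)}$.

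The triangles of our type give a subfamily of overlap $2\tau_{i+1}=2\tau_i/\omega$. By Lemma 2, such a subfamily has $Cn\mu/\omega$ members with probability at most $\exp(-\Omega(Cn\mu L/\tau_i))$. For a large constant $C$ this beats the union bound over $F$, and the result is negligible by (1).

*Type (c).* These triangles lie in $F(\tau_2)$. Deleting its $O(n^2p^2)$ reciprocated edges destroys $O(n^2p^2\mu/\tau_2)=o(n\mu/\omega)$ of them. Next, repeatedly delete edges lying in fewer than $\tau$ remaining triangles. This destroys at most $\tau|F(\tau_2)|=O(n\mu/\omega)$ more. What remains lies in $H$.

*Type (d).* At most $\tau_0|H|=O(n\mu/\omega)$ of these triangles use an edge of $H$. The others have overlap $3\tau_0$, which finishes the proof outside the sparse range.

In the sparse range, $\omega=L^{1/20}$, $\tau_0=\omega^4$ and $p=n^{-2/3+o(1)}$. Suppose that $n\mu/\omega$ triangles of type (d) each share an edge with another one. A greedy choice then gives $\Omega(n\mu/(\omega\tau_0^2))$ edge-disjoint subgraphs, each a union of two triangles with a common edge. The expected number of such unions in $G_{n,p}$ is $O(n^4p^5+n^3p^4)=n\mu\cdot n^{-\Omega(1)}$. By Lemma 2, this event has probability at most $\exp(-\Omega(n\mu L/\omega^9))$, which is negligible. So we may discard these triangles too. ◀

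## 4 The Phase Transition

In an oriented graph, a cell with $a$ out-neighbors is the source of at most $a^2/2$ triangles. Above the transition, the skeleton nearly attains this bound almost everywhere.

Given $a$ and $\varepsilon$, call a cell *regular* if its in-neighborhood and its out-neighborhood in $H$ each have at most $(1+\varepsilon)a$ cells and span at least $(1-\varepsilon)a^2/2$ edges of $H$. Call $H$ *$(a,\varepsilon)$-tight* if $|H|\le(1+\varepsilon)na$ and all but $\varepsilon n$ cells are regular.

▶ **Theorem 4.**

1. *Both $\Pr(\mathcal B)$ and $\Pr(\mathcal F)$ equal $\exp(-(1+o(1))nI)$.*
2. *If $\limsup\theta<\theta_c$, then in both models whp $H$ has $o(n\sqrt\mu)$ edges and $o(n\mu)$ triangles.*
3. *If $\liminf\theta>\theta_c$, then in both models whp $H$ is $(a,o(1))$-tight, where $a=\sqrt{2\mu x^*}=\Theta(\sqrt\mu)$. If $\theta\to\infty$, then $x^*\to\gamma-1$.*
4. *In $G^\to_{n,p}$, whp $H$ has $o(n\mu)$ 3-cycles.*

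The transition is discontinuous. Indeed, $\varphi(\delta)-\varphi(\delta-x)\le x\ln\gamma$, so a positive minimizer satisfies $x^*\ge2/(\theta\ln\gamma)^2$.

The lower bounds come from explicit constructions, which are checked in the Appendix.

▶ **Lemma 5.**

1. *$\Pr(\mathcal B)\ge\Pr(\mathcal F)\ge\exp(-(1+o(1))nI)$.*
2. *If $\mu\ge(\ln n)^{40}$ and $a_0=\sqrt{2\delta\mu}$, then $\Pr(\mathcal B)\ge(2p)^{na_0}e^{-o(na_0)}$.*

**Proof (of Theorem 4).** By Lemma 5, negligible events can be ignored in both models. By passing to subsequences, we may assume that $\theta$ converges in $[0,\infty]$. By Lemma 3, there are $e^{o(nI)}$ possible skeletons with at most $3nI/L$ edges.

Let $d_v$ be the out-degree of $v$ in $H$, and let $x_v\mu$ be the number of triangles of $H$ with source $v$. Then $d_v\ge\sqrt{2\mu x_v}$. Both models are invariant under reversing all edges, so it suffices to treat out-neighborhoods.

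*Case A: $\theta$ has a finite limit.* Here $I=\Theta(\mu)$, and the triangles of $\mathcal T$ are edge-disjoint. Fix a possible skeleton $H$ and put $z_v=(\delta-x_v)_+$. Give weight $z_v$ to each potential triangle that has source $v$ and uses no edge of $H$.

On $\mathcal B$, every cell is the source of at least $(1+\delta)\mu$ triangles. If the skeleton is $H$, Theorem 1 therefore shows that the variable $Z$ of Lemma 2, with $D=1$, satisfies
$$Z\ge\mu\sum_v(1+z_v)\ln(1+z_v)-O(n\mu/\omega). \tag{2}$$
This event is independent of $\{H\subseteq G\}$. By Lemma 2 with $q=1$, both hold with probability at most
$$\exp(-\Psi(H)+o(nI)),\qquad\text{where}\quad \Psi(H)=\sum_v\big(\mu\varphi(z_v)+Ld_v\big). \tag{3}$$
Writing $y_v=\min\{x_v,\delta\}$, the summand for $v$ equals
$$\Phi(y_v)+L\big(d_v-\sqrt{2\mu y_v}\big)\ \ge\ I. \tag{4}$$
Summing (3) over $H$ proves part 1. It also shows that whp $\Psi(H)\le(1+o(1))nI$ in both models.

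Suppose $\lim\theta<\theta_c$. The definition of $\theta_c$ gives $\mu(\varphi(\delta)-\varphi(z_v))\le(\theta/\theta_c+o(1))Ld_v$. Hence $\Psi(H)\ge nI+\Omega(L|H|)$, and so $|H|=o(nI/L)=o(n\sqrt\mu)$. The $x_v$ are bounded and $\sum_v\sqrt{x_v}=o(n)$, so $\sum_vx_v=o(n)$. This is part 2.

Suppose $\lim\theta>\theta_c$. Then $0$ does not minimize the limit of $\Phi/\mu$. The critical points of this limit solve $\sqrt{2x}\ln(\gamma-x)=1/\lim\theta$. The left side is strictly log-concave, so there are at most two. The derivative of the limit is positive near both endpoints, so the minimizer is unique and interior.

Now all but $o(n)$ of the summands (4) are $(1+o(1))I$, and the others total $o(nI)$. For the former, $y_v=x^*+o(1)$ and $d_v=(1+o(1))a$. The latter account for $o(na)$ edges. This is part 3.

*Case B: $\theta\to\infty$.* Here $x^*=\delta-o(1)$, $a\sim a_0=\sqrt{2\delta\mu}$, and $I\sim a_0L=\Theta(\mu/\theta)$. Let $z=\theta^{-1/4}$ in the sparse range and $z=1/\omega$ otherwise. In both cases $z\to0$ and $z^3\theta/D\to\infty$.

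For a set $U$ of cells, apply Lemma 2 to the triangles with source in $U$, with weights $z$ and $q=z/D$. A family of overlap $D$ contains $(|U|+4zn)\mu$ of them with probability at most
$$\exp\Big(q\mu\big[z|U|-(1-z)(|U|+4zn)\ln(1+z)\big]\Big)\le\exp(-n\mu z^3/D).$$
This is negligible even after a union bound over $U$. Taking $U=\{v:x_v<\delta\}$ and using Theorem 1, we get
$$\sum_v(\delta-x_v)_+=O\big((z+1/\omega)n\big),\qquad\text{hence}\qquad\sum_v(a_0-d_v)_+=O\big((z+1/\omega)na_0\big). \tag{5}$$
Thus $|H|\ge(1-o(1))na_0$, and Lemma 3 gives part 1. Lemmas 3 and 5 also give $|H|\le(1+o(1))na_0$ whp in both models. Together with (5), this proves part 3.

*Part 4.* Fix $\beta>0$ and a possible skeleton $H$ with at least $\beta n\mu$ 3-cycles. Let $X$ count the 3-cycles of $G_{n,p}$ that use no edge of $H$. Then $\mathbb EX\sim n\mu/3$. On $\mathcal F\cap\{H\subseteq G\}$, however, $X\le\mathbb EX-\beta n\mu/2$.

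Janson's inequality [13] states that $\Pr(X\le\mathbb EX-t)\le\exp(-t^2/2\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of these cycles, possibly equal, that share an edge. Since $\bar\Delta=O(n\mu(1+np^2))$, the probability is at most $\exp(-\Omega(\beta^2n\min\{\mu,np\}))$.

In Case B this is negligible, even after summing over $H$. In Case A it is $e^{-\Omega(\beta^2nI)}$. This lower-tail event is decreasing in the edges outside $H$, while (2) is increasing. By Harris's inequality, their joint probability is at most the product. So (3) gains a factor $e^{-\Omega(\beta^2nI)}$, and the sum over such $H$ is $o(\Pr(\mathcal F))$. ◀

We will use tightness in the following form. A *fork* is a triple of cells spanning exactly two edges, both leaving the same cell or both entering the same cell. Let $H$ be $(a,\varepsilon)$-tight, and let $H'$ consist of its edges between regular cells. A regular cell has in-degree and out-degree at least $(1-\varepsilon)a$ in $H$. It follows that
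$$H'\text{ has in- and out-degrees at most }(1+\varepsilon)a,\quad |H'|\ge(1-O(\varepsilon))na,\quad\text{and }H'\text{ has }O(\varepsilon na^2)\text{ forks}. \tag{6}$$

## 5 Assemblies

Many graphs are tight, and they all have the same cost to leading order. In $G^\triangle_{n,p}$ the tie is broken by a term that is smaller by a factor of order $L$: the freedom to choose the direction of each synapse.

▶ **Theorem 6.** *Let $\mu\ge(\ln n)^{40}$ and $a=\sqrt{2\delta\mu}\sim\sqrt{2(\gamma-1)\mu}$. Whp $G^\triangle_{n,p}$ has disjoint groups of cells, each of size $(2+o(1))a$, covering all but $o(n)$ cells, such that:*

1. *each member of a group is adjacent in $H$ to all but $o(a)$ of the other members;*
2. *in each group, all but $o(a)$ members receive $(1+o(1))a$ edges of $H$ from the group;*
3. *all but $o(na)$ edges of $H$ lie inside groups.*

**Proof.** *Step 1: quantitative tightness.* Here $\omega=L^2$ and $\tau\ge L^5$. By (5), whp
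$$|H|\ge na(1-O(L^{-2})),\qquad\text{so}\qquad p^{|H|}\le p^{na}e^{o(na)} . \tag{7}$$
Lemmas 3 and 5(2) give $|H|\le na(1+O(\ln L/L))$ whp. With (5), this yields $\sum_v(d_v-a)_+=O(na\ln L/L)$. Apply Markov's inequality to this sum and to (5), and do the same for in-neighborhoods. It follows that whp $H$ is $(a,\varepsilon)$-tight with $\varepsilon=L^{-1/3}$.

Put $\kappa=\varepsilon^{1/4}$. Adjacency and neighborhoods now refer to the graph $H'$ of (6), and $N(u)$ is the set of all neighbors of $u$. An edge $uw$ is a *twin edge* if fewer than $\kappa a$ other cells are adjacent to exactly one of $u,w$.

We note that all but $O(\kappa na)$ edges have endpoints with at least $\kappa a$ common in-neighbors. Indeed, let $W$ be the set of in-neighbors $u$ of a cell $w$ for which this fails, and let $f(w)$ count the forks centered at $w$. The set $W$ spans at most $\kappa a|W|$ edges, so $\binom{|W|}2\le\kappa a|W|+f(w)$. Thus $|W|\le2\kappa a+1+\sqrt{2f(w)}$. Now sum over $w$, using (6) and the Cauchy–Schwarz inequality.

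*Step 2: only twin edges have a free direction.* We claim that, for fixed $\beta\in(0,1)$, at most $2^{(1-\beta)na}e^{o(na)}$ tight skeletons have at most $(1-\beta)na$ twin edges. To prove this, we encode such a skeleton.

Sample a set $R$ of cells at rate $1/(\kappa^2a)$. Record $R$ and all edges of $H'$ that touch it. The expected number of these edges is $O(n/\kappa^2)$. From the record, build a graph as follows.

- Declare $u,w$ adjacent if they have a common in-neighbor in $R$.
- For a declared pair, look for the first $s\in R\setminus\{u,w\}$ adjacent to exactly one of $u,w$. If there is one, exactly one direction for the pair avoids making $\{s,u,w\}$ a fork. Use that direction.
- If there is no such $s$, read the direction from one additional bit.

A wrongly declared pair, or a wrongly inferred direction, gives a fork with a sampled cell. The expected number of these is $O(\varepsilon na/\kappa^2)=O(\kappa na)$. By Step 1, the expected number of undeclared edges is $O((\kappa+e^{-1/\kappa})na)$. A non-twin edge needs a bit with probability at most $e^{-1/\kappa}$.

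By Markov's inequality, some $R$ satisfies all these bounds up to a constant factor. For this $R$ we use at most $(1-\beta+O(\kappa))na$ bits. With the right bits, the resulting graph differs from $H$ in $O(\kappa na)$ edges.

There are $\exp(O(nL/\kappa^2))=e^{o(na)}$ possible records. To specify the corrections, first name a container for $H$ from Lemma 3, in $e^{o(na)}$ ways. Each correction is an edge of the container or of the decoded graph. So there are $\exp(O(\kappa na\ln L))=e^{o(na)}$ ways to choose the corrections. This proves the claim.

By (7), these skeletons contribute at most $2^{-\beta na}(2p)^{na}e^{o(na)}$ to $\Pr(\mathcal B)$. By Lemma 5(2), this is $o(\Pr(\mathcal B))$. So whp there are $(1-o(1))na$ twin edges.

*Step 3: twins form groups.* Every cell has at most $(2+2\varepsilon)a$ neighbors. Hence all but $o(n)$ cells $v$ are joined by twin edges to a set $Q_v$ of $(2+o(1))a$ cells. Call these cells *central*. For central $v$ and $u\in Q_v$, both $N(v)$ and $N(u)$ differ from $Q_v$ in $o(a)$ cells.

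Take as groups a maximal family of pairwise disjoint sets $Q_v$ with $v$ central. They satisfy part 1, and only $o(a^2)$ edges of $H'$ join a given group to its complement.

Let $v'$ be any central cell. By maximality, $Q_{v'}$ meets some group $Q$. Comparing both sets with $N(u)$ for a common member $u$ shows that $v'$ has $(2-o(1))a$ neighbors in $Q$. Only $o(a)$ cells outside $Q$ can have so many. There are $O(n/a)$ groups, so they cover all but $o(n)$ cells.

The groups therefore span $(1-o(1))na$ edges of $H$, which gives part 3. Inside a group, the average in-degree is $(1+o(1))a$ and the maximum is at most $(1+\varepsilon)a$. This gives part 2. ◀

## 6 Synfire Chains

The groups of Theorem 6 are rich in 3-cycles, so $\mathcal F$ excludes them. They are replaced by a cyclic order. For a permutation $\pi$ of the cells, let
$$C_\pi=\{(v,\pi^j(v)):\ v\text{ a cell},\ 1\le j\le a\}.$$
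In $C_\pi$ the cells sit on rings, the cycles of $\pi$, and each cell projects to the next $\lfloor a\rfloor$ cells.

▶ **Theorem 7.** *Let $\liminf\theta>\theta_c$ and $a=\sqrt{2\mu x^*}$. Whp there is a permutation $\pi$ such that the skeleton of $G^\to_{n,p}$ differs from $C_\pi$ in $o(na)$ edges, and all but $o(n)$ cells lie on cycles of $\pi$ of length at least $(3-o(1))a$.*

Call a triple of cells *bad* if it is a fork or a 3-cycle. Oriented graphs with no bad triple are known to have a circular structure, from Bang-Jensen's theory of local tournaments [3]. We need a stable version that allows $n/a$ to be unbounded.

▶ **Lemma 8.** *Let $a\to\infty$. Suppose an oriented graph on $n$ cells has in- and out-degrees at most $(1+o(1))a$, at least $(1-o(1))na$ edges, and $o(na^2)$ bad triples. Then $(1-o(1))na$ of its edges lie in $C_\pi$ for some permutation $\pi$.*

**Proof.** We find the exact structure on a sparse sample and then insert the other cells.

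*The exact structure.* In an oriented graph with no bad triple, every out-neighborhood is a transitive tournament. Moreover,
$$t\to u\to x\to y\ \text{ and }\ t\to y\quad\text{imply}\quad t\to x. \tag{8}$$
Indeed, $t$ and $x$ are distinct in-neighbors of $y$, so they are adjacent, and $x\to t$ would close a 3-cycle.

Let $d(t)$ be the out-degree of $t$. If $d(t)\ge1$, let $\sigma(t)$ be the first out-neighbor of $t$, the one that projects to all the others.

The map $\sigma$ is injective. If $\sigma(t)=\sigma(t')=y$ with $t\ne t'$, then $t,t'$ are adjacent, say $t\to t'$. This forces $y\to t'$, contradicting $t'\to y$.

The out-neighbors of $t$, in order, are $\sigma(t),\dots,\sigma^{d(t)}(t)$. To see this, suppose $u,y$ are consecutive out-neighbors and $x=\sigma(u)\ne y$. Then $u\to x\to y$, and (8) makes $x$ an out-neighbor of $t$ lying between them, a contradiction.

*Inserting cells.* Return to the given graph, and fix a set $R$. Call any cell *clean* if it forms no bad triple with two cells of $R$. Let $R^\circ$ be the set of clean cells of $R$. It spans no bad triple, so we can define $\sigma$ and $d$ in the graph it induces.

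For $r\in R^\circ$ with $d(r)\ge1$, let $P_r$ be the set of clean $x\notin R$ with $r\to x\to\sigma(r)$. For such $x$, the set $R^\circ\cup\{x\}$ spans no bad triple.

The sets $P_r$ are disjoint. If $x\in P_r\cap P_{r'}$ with $r\ne r'$, then $r,r'$ are adjacent, say $r\to r'$. Either $r'=\sigma(r)$, which gives a reciprocal pair, or $x\to\sigma(r)\to r'\to x$ is a 3-cycle.

Let $\pi$ run from each such $r$ through $P_r$, in any order, and then to $\sigma(r)$. This is a partial injection, and we extend it to a permutation. By (8), every cell after $t$ along $\pi$, up to $\sigma^{d(t)}(t)$, is an out-neighbor of $t$. So this stretch has length at most $(1+o(1))a$.

Call an edge $uw$ *short for $R$* if $u\in P_t$ and $w\in P_{\sigma^i(t)}$ for some $t$ and some $1\le i<d(t)$. Then $w=\pi^j(u)$ with $1\le j\le(1+o(1))a$, and only $o(na)$ such pairs have $j>a$. It remains to find $R$ with $(1-o(1))na$ short edges.

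*Counting short edges.* Call $uw$ *inner for $R$* if $u=\sigma(t)$ and $w=\sigma^j(t)$ for some $t\in R^\circ$ and some $3\le j<d(t)$. There are at least $e(R^\circ)-3|R|$ inner edges, where $e(R^\circ)$ is the number of edges spanned by $R^\circ$.

If $uw$ is inner for $R$, then it is short for $R\setminus\{u,w\}$. Indeed, $u$ and $w$ are clean, so removing them from $R$ just removes them from $R^\circ$. Then $u$ falls between $t$ and its first remaining out-neighbor, and $w$ falls between two consecutive remaining out-neighbors.

Let the number of bad triples be at most $\varepsilon na^2$, with $\varepsilon\to0$. Choose $k\to\infty$ with $k=o(a)$ and $\varepsilon k^2\to0$. Sample $R$ at rate $q=k/a$. A sampled edge is missing from $R^\circ$ only if it meets a sampled bad triple. The expected number of such edges is $O((q^3+aq^4)\varepsilon na^2)=o(q^2na)$. Also $\mathbb E|R|=q^2na/k$. So the expected number of inner edges is at least $(1-o(1))q^2na$.

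By the removal argument, every edge satisfies $\Pr(\text{short})\ge(1-q)^2q^{-2}\Pr(\text{inner})$. Hence the expected number of short edges is at least $(1-o(1))na$. ◀

**Proof (of Theorem 7).** By parts 3 and 4 of Theorem 4, and by (6), Lemma 8 applies to $H'$. Since $|H|\le(1+o(1))na$ and $|C_\pi|\le na$, both $H$ and $H'$ differ from $C_\pi$ in $o(na)$ edges.

A cycle of $\pi$ of length $\ell$ carries at most $\min\{\ell a,\ell^2/2\}$ edges of $H'\cap C_\pi$. So cycles of length at most $3a/2$ contain $o(n)$ cells.

Fix $\beta>0$. If $3a/2<\ell\le(3-\beta)a$, then $i+j+k=\ell$ has $\Omega(\beta^2a^2)$ solutions with $1\le i,j,k\le a$. These give $\Omega(\beta^2a^2\ell)$ 3-cycles of $C_\pi$, and each edge lies in at most $a$ of them. The graph $H'$ misses $o(na)$ edges of $C_\pi$ and has $o(na^2)$ 3-cycles. So these cycles also contain $o(n)$ cells. ◀

## 7 The Densest K-Subgraph Problem and Recall

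In the unconditioned $G_{n,p}$, if $K\to\infty$, then whp every set of $K$ cells spans $o(K^2)$ synapses. This follows from the union bound $n^K2^{K^2}p^{\beta K^2}\to0$, for each fixed $\beta>0$. The bias changes both the density and the dynamics.

▶ **Theorem 9.** *The following hold whp.*

1. *In the setting of Theorem 6, let $K=\lfloor2a\rfloor$. A polynomial-time algorithm finds $K$ cells spanning at least $(1/2-o(1))K^2$ synapses.*
2. *In the same setting, fix $\beta>0$. All but a vanishing fraction of the groups $Q$ have this property: for every set $A_0$ of $K$ cells with $|A_0\cap Q|\ge(3/4+\beta)K$, the $K$-cap dynamics satisfies $|A_t\cap Q|\ge(1-o(1))K$, uniformly in $t\ge1$.*
3. *In the setting of Theorem 7, let $K=\lfloor a/2\rfloor$ and $J(v)=\{\pi^i(v):0\le i<K\}$. Fix $T$. For all but $o(n)$ cells $v$, if $A_0=J(v)$, then $A_t$ differs from $J(\pi^{tK}(v))$ in $o(K)$ cells for all $t\le T$.*

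**Proof.** For part 1, compute $H$. Trim or pad the $H$-neighborhood of each cell to size $K$, and return the densest of these sets. By Theorem 6, some neighborhood differs from a group in $o(a)$ cells.

For the dynamics we must control the edges outside $H$. Let $Q$ be any set of $O(a)$ cells in which all but $o(a^2)$ pairs are adjacent in $H$. We claim that *every cell $u$ receives only $o(a)$ unreciprocated edges from $Q$ that are not in $H$.*

Let $X\subseteq Q$ be the set of cells sending an unreciprocated edge to $u$. Repeatedly remove from $X$ a cell with fewer than $\tau$ remaining $H$-neighbors in $X$. If $s$ cells are removed, they span at most $\tau s$ edges of $H$. So $\binom s2\le\tau s+o(a^2)$, and $s=o(a)$ by (1). Now add to $H$ the edges to $u$ from the remaining cells. Each added edge lies in at least $\tau$ triangles with sink $u$. By the maximality of $H$, these edges were already in $H$, which proves the claim.

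For part 2, call an edge *stray* if it is reciprocated, or lies in $H$ but not inside a group. There are $o(na)$ stray edges, so almost every group $Q$ emits $o(a^2)$ of them. For such a group, the claim shows that all but $o(a)$ outside cells receive $o(a)$ edges from $Q$.

Suppose $|A_t\cap Q|\ge(3/4+\beta)K$. Apart from $o(a)$ exceptional cells,

- a member of $Q$ receives at least $a-|Q\setminus A_t|-o(a)\ge(1/2+2\beta-o(1))a$ edges from $A_t$;
- a cell outside $Q$ receives at most $|A_t\setminus Q|+o(a)\le(1/2-2\beta+o(1))a$.

So $|A_{t+1}\cap Q|\ge(1-o(1))K$. The error does not depend on $A_t$. We may assume $\beta<1/4$, and then the argument repeats indefinitely.

For part 3, call an edge stray if it is reciprocated or lies in exactly one of $H$ and $C_\pi$. Again there are $o(na)$ of them. By averaging, for all but $o(n)$ cells $v$, each window $J(\pi^{tK}(v))$ with $t\le T$ lies on a cycle longer than $2a$ and emits $o(a^2)$ stray edges. The claim applies to any such window $J(u)$. So if $A_t$ differs from $J(u)$ in $o(K)$ cells, then all but $o(a)$ cells receive an input within $o(a)$ of their input from $J(u)$ in $C_\pi$.

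In $C_\pi$, the input to $\pi^s(u)$ rises with slope 1 until $s=K$, equals $K$ for $K\le s\le a$, and then falls with slope $-1$ to zero. Up to $O(1)$ cells, the plateau is $J(\pi^K(u))$. So $A_{t+1}$ differs from this window in $o(K)$ cells, and induction on $t$ finishes the proof. ◀

## 8 Discussion and Further Research

In the ranges above, a typical network with a homogeneous triangle bias already contains assemblies before any learning takes place. One further three-cell statistic, the frequency of 3-cycles, turns them into chains. This is in the spirit of the proposal of Perin, Berger and Markram [17] that experience works with pre-existing groups of neurons. Our theorems concern a null model, however. A real circuit need not be a typical graph with its motif counts, since distance and cell type also shape its wiring.

Several questions remain. Between the transition and $\mu=(\ln n)^{40}$, we show that the skeleton of $G^\triangle_{n,p}$ is tight, but not that it splits into groups. We do not know the lengths of the rings in $G^\to_{n,p}$ beyond the lower bound $(3-o(1))a$, nor how long activity can travel along them. Finally, it would be interesting to add a sensory area and Hebbian plasticity, as in [15], and to see whether a new stimulus becomes bound to one of the existing groups.

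## 9 Appendix

**Proof of Lemma 5.** We plant a fixed graph and add small subgraphs independently, as in [5]. Let $H_0$ be an oriented graph of maximum degree $O(\sqrt\mu)$. Let $0\le z\le\gamma$, with $z=0$ unless $\mu=O(L^2)$. Let $\nu$ be the law of the union of $H_0$ with the following independent *atoms*:

- each edge, with probability $p$;
- each reciprocal pair, with probability $(\rho-1)p^2$;
- each triangle whose cells span no edge of $H_0$, with probability $zp^3$.

Put $\zeta=\max\{(L/\mu)^{1/3},L^{-3}\}$. Then $\zeta=o(\eta)$ and $\zeta^2\mu\gg\ln n$.

*Claim.* Under $\nu$, whp conditions 1 and 2 of $\mathcal B$ hold. Moreover, at every cell, the number of triangles in each role exceeds its value in $H_0$ by $(1+z\pm O(\zeta))\mu$, and the number of 3-cycles exceeds its value in $H_0$ by $(1\pm O(\zeta))\mu$.

The number of reciprocal pairs formed by edge and pair atoms is binomial, with mean $(\rho+o(\eta))n^2p^2/2$. The expected number of other reciprocal pairs is $n^2p^2\cdot n^{-\Omega(1)}$. This gives condition 2.

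Fix a cell $v$. Each estimate below fails with probability $O(n^{-2})$. First expose the atoms containing $v$. By Chernoff's bound, the out- and in-neighborhoods $N^+,N^-$ of $v$ have size $(1\pm\zeta)np$, and $v$ plays each role in $(z\pm O(\zeta))\mu$ triangle atoms. Each of our four counts is the number of edges from $X$ to $X'$, for some $X,X'\in\{N^+,N^-\}$. These edges have four origins.

*(i) Edges of $H_0$.* Let $Y$ be the set of cells joined to $v$ by an atom. Beyond the count in $H_0$ itself, every relevant edge of $H_0$ joins $Y$ to $Y\cup N_{H_0}(v)$.

For a cell $u$, the number of atoms at $v$ that bring in an $H_0$-neighbor of $u$ has mean $O(p\sqrt\mu)$. By Chernoff's bound it is at most $D_0=O(1+\sqrt{p\mu})$, for all $u$ simultaneously. So $O(\sqrt\mu D_0)=O(\zeta\mu)$ edges of $H_0$ join $Y$ to $N_{H_0}(v)$.

An edge of $H_0$ inside $Y$ requires two distinct atoms at $v$. These pairs of atoms have expected number $O(n\sqrt\mu\,p^2)=O(\mu\sqrt p)$ and overlap $O(D_0)$. Since $\zeta\mu/D_0\to\infty$, Lemma 2 bounds their number by $\zeta\mu$.

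*(ii) Triangle atoms containing $v$.* These exist only if $\mu=O(L^2)$, and then there are $O(L^2)$ of them. Each contributes one edge to the count for its own role. It can affect another count only if one of its cells is joined to $v$ in a second way. Expose these atoms one at a time, after the other atoms at $v$. Each meets an existing neighbor of $v$ with probability $O(p)$, so only $O(1)$ of them affect another count.

*(iii) Pair and triangle atoms avoiding $v$.* The number that contribute has mean $O(n^2p^2(p^2+znp^3))=\mu n^{-\Omega(1)}$. By Chernoff's bound it is at most $\zeta\mu$.

*(iv) Edge atoms avoiding $v$.* The number of further edges they contribute is binomial with mean $(1\pm O(\zeta))\mu$, and lies within $\zeta\mu$ of its mean.

A union bound over $v$ proves the claim.

*Change of measure.* Let $G$ satisfy the conclusions of the claim. Let $N=(1-o(1))n^3$ be the number of potential triangle atoms, and let $T\le(1+z+o(1))n\mu$ be the number of them contained in $G$. Let $M=O(n^2p^2)$ be the number of reciprocal pairs of $G$. Summing over the possible sets of pair and triangle atoms gives
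$$\frac{\nu(G)}{\Pr(G)}\le p^{-|H_0|}(1-zp^3)^{N-T}(1+z)^T\rho^M .$$
So, in $G_{n,p}$, the graphs that contain $H_0$ and satisfy the claim have total probability at least
$$p^{|H_0|}\exp\big(-n\mu\varphi(z)-o(zn\mu)-O(n^2p^2)\big). \tag{9}$$
Note that $n^2p^2=n\sqrt{\mu p}=o(n\sqrt\mu)$.

*Part 1.* Pass to subsequences. If $\theta$ is bounded, put $x=x^*$. If $\theta\to\infty$, put $x=\gamma-1$. Let $z=\gamma-1-x$ and $b=\lceil\sqrt{2\mu x}\,\rceil$. Form $H_0$ by placing the cells on one ring and joining each to the next $b$ cells. In $H_0$, every cell plays each role $\binom b2=x\mu+O(\sqrt\mu)$ times, and there are no 3-cycles. The conclusions of the claim therefore imply $\mathcal F$, and (9) equals $\exp(-(1+o(1))nI)$.

*Part 2.* Here $\zeta=L^{-3}$, and we take $z=0$. Partition the cells into blocks of size $2a_0(1+L^{-2}+O(L^{-3}))$. This is possible because $a_0$ and $n/a_0$ are both much larger than $L^3$. The blocks contain $m=na_0(1+O(L^{-2}))$ pairs in total.

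Orient these pairs uniformly at random. By Chernoff's bound, for $(1-o(1))2^m$ of the orientations $H_0$, every cell plays each role $\delta\mu(1+2L^{-2}+O(L^{-3}))$ times. Since $1+\delta=\gamma-\eta$, the conclusions of the claim then imply $\mathcal B$.

A graph in $\mathcal B$ contains at most $2^{O(n^2p^2)}$ of these orientations. Summing (9) over them gives
$$\Pr(\mathcal B)\ge(2p)^me^{-O(n^2p^2)}=(2p)^{na_0}e^{-o(na_0)} .$$
◀
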